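# An explicit constant-factor projection onto half-spaces of the Hadamard manifold of positive definite matrices

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Subgradient extragradient methods replace the feasible set by a half-space because, in a Hilbert space, the projection onto a half-space is given by a formula. We ask how much of that formula survives on the manifold of $n\times n$ positive definite matrices with the affine-invariant metric. We give an expression, built from a gradient and from singular values of submatrices, that equals the distance $D$ from a point to a half-space up to an absolute constant factor. We also construct a point of the half-space at distance at most $CD$, with $C$ absolute, using $O(n\log(2+D))$ exact spectral decompositions. Finally, we bound the error of the Euclidean formula applied in the tangent space. The constants are large, but they do not depend on the dimension or on any condition number.

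## 1. INTRODUCTION

Let $K$ be a nonempty closed convex subset of a Hadamard manifold $\mathbb P$, and let $f:\mathbb P\times\mathbb P\to\mathbb R$ be convex in its second variable. The equilibrium problem asks for $x\in K$ such that $f(x,y)\ge0$ for all $y\in K$. Extragradient methods for this problem solve two subproblems over $K$ per iteration. For variational inequalities in Hilbert spaces, Censor et al. [5] showed that the second subproblem may be posed over a half-space instead.

Abass, Adamu and Aphane [1] use this idea on Hadamard manifolds. From an inertial point $v_k$, a proximal point $w_k$ and a vector $a_k\in T_{w_k}\mathbb P$, their method computes

$$t_{k+1}=\arg\min_{y\in T_k}\Big\{\lambda\rho_kf(w_k,y)+\tfrac12d^2(v_k,y)\Big\},\qquad T_k=\{x:\langle a_k,\exp_{w_k}^{-1}x\rangle\le0\}.\tag{1.1}$$

If $f(w_k,\cdot)$ is constant, this is the metric projection onto $T_k$. The reason given in [1] for preferring $T_k$ to $K$ is that projections onto half-spaces are explicit. However, the functions $\langle a,\exp_w^{-1}(\cdot)\rangle$ are all affine only when $\mathbb P$ is flat [10], and $T_k$ need not be convex (see [11]). This suggests a question:

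*Can the distance to $T_k$, and a point of $T_k$ at comparable distance, be read off from the data with a loss that is independent of the dimension?*

Exact formulas are known in real hyperbolic space. Ganea et al. [9] found the distance, and Louzeiro et al. [11] recently gave the projection. On positive definite matrices, Chen et al. [6] found the distance for flat metrics. For curved metrics, Chen et al. [7] note that the problem is nonconvex. Building on Nguyen and Yang [13], they replace the distance by

$$|\langle a,\exp_w^{-1}x\rangle|/\|a\|.\tag{1.2}$$

Nguyen et al. [14] use a different notion of hyperplane, with a distance adapted to it. For the affine-invariant metric, the true distance from $x\notin T_k$ lies between (1.2) and $d(w,x)$. Both bounds can be wrong by arbitrarily large factors, and we know of no earlier constant-factor estimate.

We answer the question affirmatively for the affine-invariant metric. The contributions are these.

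(i) The distance equals $\min\{\nu,H_*\}$ up to an absolute factor. Here $\nu$ is the length of a Newton step and $H_*$ is determined by singular values of submatrices.

(ii) The Newton step gives the distance with relative error $O(\nu/H_*)$. It also approximates the tangent vector leading to each nearest point.

(iii) One of three explicit points lies in the half-space and is nearest up to an absolute factor. It is found in polynomially many operations, if spectral decompositions are exact.

The proofs use several standard devices: the resolvent formula for the logarithm, truncation at geometric levels, shifted nested grids (as in [12]) and the greedy rule for the fractional knapsack problem [8].

## 2. PRELIMINARIES

All matrices are real, and $\langle B,E\rangle=\operatorname{tr}(B^TE)$. The singular values of $B$ are $\sigma_1(B)\ge\sigma_2(B)\ge\cdots$. We write $\|\cdot\|_1$, $\|\cdot\|_2$, $\|\cdot\|_\infty$ for the trace, Frobenius and operator norms, and $\|B\|_{(k)}=\sum_{m\le k}\sigma_m(B)$. The letter $C$ denotes absolute constants that may change from line to line. We write $\alpha\asymp\beta$ if $\alpha/C\le\beta\le C\alpha$.

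**Example 2.1** ([4, Chapter 6]). The set $\mathbb P_n$ of positive definite matrices, with the metric $\langle\xi,\eta\rangle_X=\operatorname{tr}(X^{-1}\xi X^{-1}\eta)$, is a Hadamard manifold. Put
$$d_p(X,Y)=\|\log(X^{-1/2}YX^{-1/2})\|_p .$$
The Riemannian distance is $d=d_2$, and $\exp_I^{-1}X=\log X$. Congruences $X\mapsto MXM^T$, with $M$ invertible, preserve each $d_p$.

**Lemma 2.2** ([2]). For $p\in\{1,2,\infty\}$ and $X,Y\in\mathbb P_n$, we have $\|\log X-\log Y\|_p\le d_p(X,Y)$.

**Lemma 2.3** (see [3]).

(i) $|\langle B,E\rangle|\le\sum_m\sigma_m(B)\sigma_m(E)$. In particular, if $\|E\|_\infty\le\alpha$ and $\|E\|_1\le k\alpha$, then $|\langle B,E\rangle|\le\alpha\|B\|_{(k)}$.

(ii) Deleting all entries outside the diagonal blocks of a partition increases neither $\|\cdot\|_1$ nor $\|\cdot\|_\infty$.

(iii) If two symmetric matrices differ by a matrix of rank $k$, and the spectrum of the first lies in an interval, then the second has at most $k$ eigenvalues outside that interval.

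For invertible $M$, put $[M]=d(I,MM^T)$.

**Lemma 2.4.** We have $[MN]\le[M]+[N]$. If $Q'(s)=M(s)Q(s)$ and $Q(0)=I$, then $[Q(s)]\le2\int_0^s\|M(u)\|_2\,du$.

*Proof.* The first claim follows from the triangle inequality and congruence invariance. For the second, $Q^TQ$ has the same eigenvalues as $QQ^T$. Its derivative is $Q^T(M+M^T)Q$, so its Riemannian speed is $\|M+M^T\|_2$. □

## 3. MAIN RESULT

A congruence moves the base point of the half-space to $I$. An orthogonal congruence then diagonalizes the point to be projected. Thus the following setting involves no loss of generality.

**Assumption 3.1.** $V=e^\Lambda$, where $\Lambda=\operatorname{diag}(\mu_1,\dots,\mu_n)$ and $\mu_1\le\dots\le\mu_n$. The matrix $A\ne0$ is symmetric, $b>0$, and
$$\ell(X)=\langle A,\log X\rangle,\qquad T=\{X:\ell(X)\le\ell(V)-b\},\qquad D=\min_{X\in T}d(V,X).$$

A half-space as in (1.1) that does not contain $V$ corresponds to $b=\ell(V)$.

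Define the linear map $\mathcal S$ by
$$(\mathcal SB)_{ij}=\frac{(\mu_i-\mu_j)/2}{\sinh((\mu_i-\mu_j)/2)}\,B_{ij},$$
where the factor is $1$ if $\mu_i=\mu_j$. For symmetric $\xi$, put $X(\xi)=V^{1/2}e^\xi V^{1/2}$, so that $d(V,X(\xi))=\|\xi\|_2$. Set
$$G=\mathcal SA,\qquad \nu=\frac b{\|G\|_2},\qquad \xi_0=-\frac{b\,G}{\|G\|_2^2}.$$
By Lemma 3.4 below, $G$ is the gradient of $\xi\mapsto\ell(X(\xi))$ at $0$. So $\xi_0$ is the Euclidean projection formula applied in the tangent space at $V$. We call it the Newton step.

**Definition 3.2.** A *scale* is one of the numbers $1,13,13^2,\dots$. A *window* of scale $h$ is an interval $J=[ah,(a+2)h)$ with $a\in\mathbb Z$. We write $h_J=h$ and call $J$ even or odd according to the parity of $a$. Let $A_J$ be the principal submatrix of $A$ on $\{i:\mu_i\in J\}$. Windows for which this set is empty are ignored. For a scale $H$, put

$$\Psi(H)=\max\Big\{\sum_{h_J\le H}\sum_m\theta_{J,m}\,h_J\,\sigma_m(A_J)\ :\ 0\le\theta_{J,m}\le1,\ \sum_{J,m}\theta_{J,m}h_J^2\le H^2\Big\},$$

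$$\gamma(H)=\max_{a\in\mathbb Z}\big\|(G_{ij})_{\mu_i\ge(a+1)H,\ \mu_j<aH}\big\|_\infty .$$

We call the submatrices in the last line *corners*. An empty corner has norm $0$. Finally,
$$\Phi(H)=\Psi(H)+e^{H/6}\gamma(H),\qquad H_*=\text{the least scale }H\text{ with }\Phi(H)\ge b.$$

For large $H$, the window $[-H,H)$ gives $\Psi(H)\ge H\|A\|_\infty$, so $H_*$ is finite. The windows of a given scale and parity partition $\mathbb R$. Since $13$ is odd, the partitions of a fixed parity are nested.

The value $\Psi(H)$ is found by sorting [8]. List the pairs $(J,m)$ with $h_J\le H$ by decreasing $\sigma_m(A_J)/h_J$, breaking ties by increasing $m$, and fill the budget $H^2$ in this order. At most one $\theta_{J,m}$ is fractional. Rounding it up and keeping the better parity gives integers $k_J\ge0$, supported on windows of one parity, with

$$\sum_Jh_J^2k_J\le2H^2,\qquad\sum_Jh_J\|A_J\|_{(k_J)}\ge\tfrac12\Psi(H).\tag{3.1}$$

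**Algorithm 3.3.** Approximate projection of $V$ onto $T$.

**Initialization:** Set $H=1$.

**Step 1:** If $2\nu\le H$ and $X(2\xi_0)\in T$, return $X(2\xi_0)$.

**Step 2:** If $\Phi(H)<b$, replace $H$ by $13H$ and go to Step 1.

**Step 3:** If $e^{H/6}\gamma(H)\ge b/2$, take unit singular vectors $y,z$ of a corner of largest norm, extended by zero, with $y^TGz=\gamma(H)$. Return
$$\exp(\Lambda-F-F^T),\qquad F=e^{H/6}\mathcal S(yz^T).$$

**Step 4:** Otherwise choose $k_J$ as in (3.1) and start from $X=V$. For $h=1,13,\dots,H$ in this order, treat each window $J$ of scale $h$ and of the chosen parity as follows. Let $c_J$ be its midpoint, and write the block of $X$ on $J$ as $e^{c_J}Y$. Take orthonormal eigenvectors $u_1,\dots,u_{k_J}$ of $A_J$ whose eigenvalues $\alpha_m$ have the largest moduli. Put
$$\Pi=\sum_m u_mu_m^T,\qquad\Sigma=\sum_m\operatorname{sign}(\alpha_m)u_mu_m^T,\qquad Y'=(I-\Pi)Y(I-\Pi)+\Pi,$$
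and replace $Y$ by $Y''=Y'e^{-12h\Sigma}$. Return the final $X$.

The first three lemmas limit how much $\ell$ can change on a ball. The next two show that Steps 3 and 4 achieve a comparable change.

Put $R(\xi)=\log X(\xi)-\Lambda-\mathcal S\xi$. Since $\mathcal S$ is self-adjoint,

$$\ell(X(\xi))=\ell(V)+\langle G,\xi\rangle+\langle A,R(\xi)\rangle.\tag{3.2}$$

For $t\in[0,\infty]$, define
$$\mathcal S_tB=\int_0^tW_uBW_u\,du,\qquad W_u=V^{1/2}(V+uI)^{-1}.$$
Entrywise integration gives $\mathcal S_\infty=\mathcal S$ and $\int_0^\infty W_u^2\,du=I$. By the Cauchy–Schwarz inequality, $\|\mathcal S_tB\|_\infty\le\|B\|_\infty$. By duality, $\mathcal S$ also contracts $\|\cdot\|_1$. Lemma 2.2 now gives, for commuting $\xi,\xi'$,

$$\|R(\xi)-R(\xi')\|_p\le2\|\xi-\xi'\|_p\qquad(p=1,\infty).\tag{3.3}$$

Moreover,

$$(\mathcal S_tA)_{ij}=w_{ij}(t)\,G_{ij},\qquad0\le w_{ij}(t)\le1,\qquad w_{ij}(t)\text{ is nonincreasing in }i.\tag{3.4}$$

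Indeed, $w_{ij}$ is the distribution function of the probability density on $(0,\infty)$ proportional to $(e^{\mu_i}+u)^{-1}(e^{\mu_j}+u)^{-1}$. Increasing $\mu_i$ multiplies this density by an increasing function of $u$, which lowers the distribution function.

**Lemma 3.4.** For every matrix $B$ and every symmetric $\xi$,
$$|\langle B,R(\xi)\rangle|\le2e^{\|\xi\|_\infty}\|\xi\|_2^2\,\sup_t\|\mathcal S_tB\|_\infty .$$

*Proof.* Let $Z=e^\xi-I$ and $P_t=V(V+tI)^{-1}$. The matrix $I+P_tZ=P_t(tV^{-1}+e^\xi)$ is invertible, and $M_t=Z(I+P_tZ)^{-1}$ is symmetric. Since $X(\xi)=V+V^{1/2}ZV^{1/2}$, the Woodbury identity gives
$$\log X(\xi)-\Lambda=\int_0^\infty\big[(V+tI)^{-1}-(X(\xi)+tI)^{-1}\big]dt=\int_0^\infty W_tM_tW_t\,dt .$$
We have $M_0=I-e^{-\xi}$ and $M_\infty=e^\xi-I$. Since $P_t'=-W_t^2$, the derivative $M_t'=M_tW_t^2M_t$ is positive semidefinite. Integration by parts gives
$$\langle B,R(\xi)\rangle=\int_0^\infty\langle W_tBW_t,M_t-\xi\rangle\,dt=\langle\mathcal SB,e^\xi-I-\xi\rangle-\int_0^\infty\langle\mathcal S_tB,M_t'\rangle\,dt .$$
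By positivity, $\int_0^\infty\|M_t'\|_1\,dt=\operatorname{tr}(e^\xi+e^{-\xi}-2I)$. The claim follows from $0\le e^x-1-x\le\frac12x^2e^{|x|}$. □

For a scale $h$, let $\mathcal B_h$ keep the entries $(i,j)$ with $|\lfloor\mu_i/h\rfloor-\lfloor\mu_j/h\rfloor|\le1$ and delete the others. Let $\mathcal E_h$ and $\mathcal O_h$ keep the diagonal blocks of the even and odd windows of scale $h$, respectively. Then

$$\mathcal B_h=\mathcal E_h+\mathcal O_h(1-\mathcal E_h),\qquad\mathcal B_{13h}\mathcal B_h=\mathcal B_h.\tag{3.5}$$

In particular, $\|\mathcal B_hB\|_\infty\le3\|B\|_\infty$.

**Lemma 3.5.** Let $h$ be a scale.

(i) $\|(1-\mathcal B_h)R(\xi)\|_1\le Ce^{\|\xi\|_\infty-h/4}\|\xi\|_2^2$ for every symmetric $\xi$.

(ii) $\|\mathcal S_t(A-\mathcal B_hA)\|_\infty\le3\big(q\,\gamma(h)+\|G\|_2/q\big)$ for every $t$ and every real $q\ge1$.

*Proof.* (i) Divide matrices into blocks according to the cells $[ah,(a+1)h)$. With $u=e^s$, the diagonal entries of $\sqrt u\,W_u$ are at most $e^{-|\mu_i-s|/2}$. Suppose that the labels of two cells $\Delta,\Delta'$ differ by $m\ge2$. The corresponding block of $\mathcal S_tB$ has operator norm at most
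$$\|B\|_\infty\int_{\mathbb R}e^{-(\operatorname{dist}(s,\Delta)+\operatorname{dist}(s,\Delta'))/2}\,ds\le\big((m+1)h+2\big)e^{-(m-1)h/2}\|B\|_\infty .$$
The blocks with a fixed signed difference of labels form a matrix whose norm is the largest norm of these blocks. Summing over the differences and using $h\ge1$, we get
$$\|\mathcal S_t(1-\mathcal B_h)B\|_\infty\le Ce^{-h/4}\|B\|_\infty .$$
Apply Lemma 3.4 to $(1-\mathcal B_h)B$ and take the supremum over $\|B\|_\infty\le1$.

(ii) The matrix is symmetric. Its quadratic form at a unit vector $x$ is $2\sum_{i,j}\omega_{ij}G_{ij}x_ix_j$, where $\omega_{ij}=w_{ij}(t)$ if $\lfloor\mu_i/h\rfloor\ge\lfloor\mu_j/h\rfloor+2$, and $\omega_{ij}=0$ otherwise. By (3.4), each sequence $i\mapsto\omega_{ij}$ takes values in $[0,1]$ and has total variation at most $2$.

Group the indices $i$ by the value of $\lfloor q^2(x_1^2+\dots+x_i^2)\rfloor$. This gives at most $2q^2$ groups of consecutive indices. If a group $\Gamma$ has first element $i_\Gamma$, then $\sum_{i\in\Gamma\setminus\{i_\Gamma\}}x_i^2\le q^{-2}$.

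Replace $\omega_{ij}$ by $\omega_{i_\Gamma j}$ for $i\in\Gamma$. By the Cauchy–Schwarz inequality, this changes $\sum\omega_{ij}G_{ij}x_ix_j$ by at most
$$\|G\|_2\Big(\sum_jx_j^2\sum_\Gamma q^{-2}\max_{i\in\Gamma}|\omega_{ij}-\omega_{i_\Gamma j}|^2\Big)^{1/2}\le\sqrt2\,\|G\|_2/q .$$
After the replacement, $\Gamma$ contributes $y^TGz$, where $y$ is the restriction $x_\Gamma$ and $z_j=\omega_{i_\Gamma j}x_j$. These vectors are supported on the rows and columns of one corner, and $|z|\le1$. Hence the modulus of the new sum is at most $\gamma(h)\sum_\Gamma|x_\Gamma|\le\sqrt2\,q\,\gamma(h)$. Since $2\sqrt2<3$, the claim follows. □

**Lemma 3.6.** If $H$ is a scale and $0<r=\|\xi\|_2\le H/36$, then
$$|\langle A,R(\xi)\rangle|\le C\,\frac rH\big(\Phi(H)+r\|G\|_2\big).$$

*Proof.* Put $\varepsilon=r/H$. Lemma 3.4 and Lemma 3.5(ii), with $q=He^r$, give

$$|\langle A,(1-\mathcal B_H)R(\xi)\rangle|\le6r^2He^{2r}\gamma(H)+6\varepsilon r\|G\|_2\le C\varepsilon\big(e^{H/6}\gamma(H)+r\|G\|_2\big),\tag{3.6}$$

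because $r^2He^{2r}\le\varepsilon H^3e^{H/18}$. It remains to prove that $|\langle A,\mathcal B_HR(\xi)\rangle|\le C\varepsilon\Psi(H)$.

For each scale $h\le H$, let $\xi_h$ be obtained by truncating the eigenvalues $\tau_j$ of $\xi$ to $[-\varepsilon h,\varepsilon h]$. These matrices commute, and $\xi_H=\xi$. Put $R_h=R(\xi_h)$ and $F_1=R_1$. For $h>1$, put $h'=h/13$ and
$$F_h=R_h-\mathcal B_{h'}R_{h'}=(R_h-R_{h'})+(1-\mathcal B_{h'})R_{h'} .$$
By (3.5), the following sum telescopes:
$$\sum_{h\le H}\mathcal B_hF_h=\mathcal B_HR(\xi).$$

By (3.3), $\|F_h\|_\infty\le C\varepsilon h$. Lemma 3.4 gives $\|F_1\|_1\le Cr^2$. For $h>1$, (3.3) and Lemma 3.5(i) give
$$\|F_h\|_1\le2\varepsilon h\,\#\{j:|\tau_j|>\varepsilon h'\}+Ce^{-h'/5}r^2 .$$
Since the scales form a geometric sequence,
$$\sum_hh\|F_h\|_1\le Cr^2+2\varepsilon\sum_j\ \sum_{h<13|\tau_j|/\varepsilon}h^2\le\frac{Cr^2}\varepsilon=C\varepsilon H^2 .$$

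By (3.5) and Lemma 2.3(ii), $\mathcal B_hF_h=\sum_{h_J=h}E_J$, where $E_J$ is supported on the block of $J$ and
$$\|E_J\|_\infty\le2\|F_h\|_\infty,\qquad\sum_{h_J=h}\|E_J\|_1\le3\|F_h\|_1 .$$
Thus, for a large enough absolute $C$, the numbers $\theta_{J,m}=\sigma_m(E_J)/(C\varepsilon h_J)$ satisfy the constraints defining $\Psi(H)$. Lemma 2.3(i) yields
$$|\langle A,\mathcal B_HR(\xi)\rangle|\le\sum_{J,m}\sigma_m(A_J)\sigma_m(E_J)\le C\varepsilon\Psi(H).\qquad\square$$

**Lemma 3.7.** The point $X$ of Step 3 satisfies $\ell(V)-\ell(X)=2e^{H/6}\gamma(H)$ and $d(V,X)\le13H$.

*Proof.* Put $\kappa=e^{H/6}$. The first claim holds because $\langle A,F\rangle=\kappa\,y^TGz$.

On the chosen corner, $g_{ij}:=\mu_i-\mu_j\ge H\ge1$. Hence
$$\|F\|_2\le\kappa\,\frac{H/2}{\sinh(H/2)}\le2H\kappa^{-2}.$$
Let $U(s)=e^{-s\Lambda}e^{s(\Lambda-F-F^T)}$ for $0\le s\le\frac12$. Then $d(V,X)=[U(\frac12)]$ and $U'=-(F_s+Z')U$, where
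$$F_s=e^{-s\Lambda}Fe^{s\Lambda},\qquad Z(s)=\int_0^se^{-u\Lambda}F^Te^{u\Lambda}\,du .$$
For $(i,j)$ in the corner,
$$(F_s)_{ij}=e^{-sg_{ij}}F_{ij},\qquad Z(s)_{ji}=\kappa z_jy_i\,\frac{e^{sg_{ij}}-1}{e^{g_{ij}/2}-e^{-g_{ij}/2}},$$
and all other entries vanish. Therefore $\|F_s\|_2\le\|F\|_2$ and $\|Z(s)\|_2\le\kappa$.

The product of any two matrices supported on the transposed corner is zero. So $N=I-Z$ satisfies $N^{-1}=I+Z$ and $N'=-Z'N$. Writing $U=NQ$, we obtain $Q(0)=I$ and
$$Q'=-N^{-1}F_sN\,Q,\qquad\|N^{-1}F_sN\|_2\le(1+\kappa)^2\,2H\kappa^{-2}\le8H .$$
By Lemma 2.4, $[Q(\frac12)]\le8H$.

At $s=\frac12$, the fraction in $Z(s)_{ji}$ equals $1-(1+e^{g_{ij}/2})^{-1}$. Thus $N(\frac12)=(I-\kappa zy^T)(I+Z_1)$, where $Z_1$ is supported on the transposed corner and $\|Z_1\|_2\le\kappa e^{-H/2}\le1$. Since $I+Z_1=e^{Z_1}$, Lemma 2.4 gives $[I+Z_1]\le2$. The matrix $I-\kappa zy^T$ has only two singular values different from $1$, and both lie in $[(1+\kappa)^{-1},1+\kappa]$. Altogether,
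$$d(V,X)\le8H+2+2\sqrt2\log(1+\kappa)\le13H.\qquad\square$$

**Lemma 3.8.** The point $X$ of Step 4 satisfies $\ell(V)-\ell(X)\ge2\Psi(H)$ and $d(V,X)\le27H$.

*Proof.* All windows in this proof have the chosen parity. Let $X_h$ be the matrix after scale $h$ has been treated, and let $X_{1/13}=V$. We claim that $X_h$ is block diagonal for the windows of scale $h$, and that the logarithm of its block on $J$ has spectrum in $[c_J-12h,c_J+12h]$.

By nesting and induction (or directly if $h=1$), $X_{h/13}$ is block diagonal for these windows, and each normalized block $Y$ satisfies $\|\log Y\|_\infty\le2h$. The same bound holds for $Y'$. The matrices $\log Y'$ and $\Sigma$ are supported on orthogonal subspaces. So $\log Y''=\log Y'-12h\Sigma$ has norm at most $12h$, which proves the claim.

Write $k=k_J$. Both $Y'-Y$ and $Y''-Y$ vanish when compressed to $\ker\Pi$, so each has rank at most $2k$. Hence $d_\infty(Y,Y')\le4h$ and $d_1(Y,Y')\le8hk$. Lemmas 2.2 and 2.3(i) give
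$$|\langle A_J,\log Y'-\log Y\rangle|\le8h\|A_J\|_{(k)} .$$
Since $\langle A_J,\Sigma\rangle=\|A_J\|_{(k)}$, replacing $Y$ by $Y''$ lowers $\ell$ by at least $4h\|A_J\|_{(k)}$. Summing and using (3.1) proves the first inequality.

For the second, put $n_h=\sum_{h_J=h}k_J$, and let $\tau_j$ be the eigenvalues of $\log(V^{-1/2}XV^{-1/2})$. By the claim, $d_\infty(V,X_h)\le13h$, and in particular $|\tau_j|\le13H$. The rank of $X-X_{h/13}$ is at most $2\sum_{g\ge h}n_g$. By Lemma 2.3(iii), this number bounds $\#\{j:|\tau_j|>h\}$ when $h>1$, and it bounds $\#\{j:\tau_j\ne0\}$ when $h=1$. Grouping the $|\tau_j|$ into the intervals $(0,13],(13,13^2],\dots$ gives
$$d^2(V,X)\le\sum_{h\le H}(13h)^2\cdot2\sum_{g\ge h}n_g\le341\sum_gg^2n_g\le682H^2.\qquad\square$$

**Theorem 3.9.** Under Assumption 3.1, the following hold with constants independent of $n$, $A$, $V$ and $b$.

(i) $D\asymp\min\{\nu,H_*\}$.

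(ii) If $X(\xi^*)$ is any point of $T$ nearest to $V$, then
$$|D-\nu|\le C\,\frac{\nu^2}{H_*},\qquad\|\xi^*-\xi_0\|_2^2\le C\,\frac{\nu^3}{H_*}.$$

(iii) Algorithm 3.3 returns $\widehat X\in T$ with $d(V,\widehat X)\le CD$. In exact arithmetic, it uses $O(n\log(2+D))$ spectral or singular value decompositions of order at most $n$. The number of other operations (arithmetic, comparisons, integer parts and elementary functions) is polynomial in $n$ and $\log(2+D)$.

*Proof.* At $H=H_*$, one of the two terms of $\Phi(H)$ is at least $b/2$. By Lemmas 3.7 and 3.8, Step 3 or Step 4 then gives a point of $T$ within distance $27H_*$ of $V$. Thus

$$D\le27H_*.\tag{3.7}$$

Next, there is an absolute constant $C_1\ge468$ such that

$$\frac{|\langle A,R(\xi)\rangle|}{\|G\|_2}\le C_1\frac{r(\nu+r)}{H_*}\qquad\text{whenever }r=\|\xi\|_2\le\frac{H_*}{468}.\tag{3.8}$$

If $H_*>1$, this is Lemma 3.6 with $H=H_*/13$, since then $\Phi(H)<b$. If $H_*=1$, it follows from Lemma 3.4, because $\|\mathcal S_tA\|_\infty\le\|G\|_2$ by (3.4).

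Put $\eta=C_1\nu/H_*$. We prove (i) and (ii) in two cases.

*Case 1: $\eta\le1/12$.* For $r\le2\nu$, (3.8) applies and its right-hand side is at most $6\eta\nu$. By (3.2), $X(s\xi_0)\in T$ for $1+6\eta\le s\le2$. Hence $\|\xi^*\|_2=D\le(1+6\eta)\nu$. Applying (3.2) and (3.8) to $\xi^*$ gives
$$\langle\xi_0,\xi^*\rangle\ge(1-6\eta)\nu^2 .$$
It follows that $|D-\nu|\le6\eta\nu\le\nu/2$ and
$$\|\xi^*-\xi_0\|_2^2\le\big((1+6\eta)^2-2(1-6\eta)+1\big)\nu^2\le27\eta\nu^2 .$$
As $\nu\le H_*$, this proves (i) and (ii).

*Case 2: $\eta>1/12$.* Let $r=\|\xi\|_2\le H_*/(24C_1)$, so that $r\le\nu/2$. By (3.2) and (3.8),
$$\ell(V)-\ell(X(\xi))\le\|G\|_2\Big(r+\frac{\nu+r}{24}\Big)<\|G\|_2\,\nu=b .$$
So $X(\xi)\notin T$. With (3.7), we obtain
$$\frac{H_*}{24C_1}\le D\le27H_*\le324\,C_1\nu ,$$
which proves (i). The left-hand sides in (ii) are at most $C\nu$ and $C\nu^2$, and $\nu/H_*>1/(12C_1)$. Hence (ii) holds as well.

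For (iii), note that the algorithm stops at a scale $H\le H_*$. If it stops at Step 1, then $\nu\le H_*$. So $d(V,\widehat X)=2\nu\le CD$ by (i), and $H\le\max\{1,26\nu\}$. Otherwise $H=H_*$ and the test in Step 1 has failed at this scale. That excludes Case 1, so $d(V,\widehat X)\le27H_*\le CD$.

In both situations $H\le C(1+D)$, so $O(\log(2+D))$ scales are visited. Each scale has at most $2n$ nonempty windows, with $2n$ singular values in total. To compute $\gamma(H)$, it suffices to examine the values $a=\lfloor\mu_j/H\rfloor+1$ for $j=1,\dots,n$. The operation count follows. □

**Remark 3.10.** The theorem has the following consequences.

(i) The error bound $D\le C\,b/\|\operatorname{grad}\ell(V)\|$ holds globally, although it uses the gradient at $V$ only.

(ii) Replacing $A$ by $-A$ changes neither $\nu$ nor $H_*$. So the two level sets $\{\ell=\ell(V)\pm b\}$ lie at comparable distances from $V$.

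(iii) If $A$ and $V$ are block diagonal for a common partition, each vector in Steps 3 and 4 can be chosen inside one block. The output is then block diagonal. Thus parts (i) and (iii) of the theorem hold on every product $\mathbb P_{n_1}\times\dots\times\mathbb P_{n_m}$.

(iv) On $\mathbb P_n$, let $\varphi$ be the objective in (1.1) and let $V$ be its unconstrained minimizer. If $V\in T_k$, then $V$ solves (1.1). Otherwise, suppose that $\varphi-\varphi(V)\le\frac L2d^2(V,\cdot)$. Strong convexity gives $\varphi-\varphi(V)\ge\frac12d^2(V,\cdot)$, so the output $\widehat X\in T_k$ satisfies
$$\varphi(\widehat X)-\varphi(V)\le CL\Big(\min_{T_k}\varphi-\varphi(V)\Big).$$

## 4. EXAMPLES

The following examples compare Theorem 3.9 with the earlier bounds and show where each term of $\Phi$ is used. In both, $b=\ell(V)$, so $T$ is a half-space through $I$. We write $\beta=(g/2)/\sinh(g/2)$.

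**Example 4.1.** For large $g$, let
$$\Lambda=\begin{pmatrix}0&0\\0&g\end{pmatrix},\qquad A=\begin{pmatrix}0&1\\1&\beta\end{pmatrix}.$$
Then $b=g\beta$ and $\nu=g/\sqrt3$. For $H\le g/2$, no window of scale at most $H$ contains both eigenvalues of $\Lambda$. So $\Psi(H)\le3H\beta$, while $\gamma(H)=\beta$. The corner term therefore determines $H_*$, and $D\asymp H_*\asymp\log g$.

**Example 4.2.** Let $1\le k\le m$ be integers, and let $g\ge13$ be a scale so large that $\beta\le1/m$. Take
$$\Lambda=\begin{pmatrix}0&0\\0&gI_m\end{pmatrix},\qquad A=\begin{pmatrix}0&I_m\\I_m&\frac kmI_m\end{pmatrix}.$$
Then $b=gk$ and $\nu\asymp g\sqrt m$. For $J=[0,2g)$, the matrix $A_J=A$ has $m$ singular values that are at least $1$. Hence $\Psi(H)\ge gk$ once $H\ge g\sqrt k$.

In the other direction, a scale $h<g$ contributes at most $\frac km\min\{2mh,H^2/h\}$ to $\Psi(H)$. The scales $h\ge g$ together contribute at most $2H^2/g$. The corner term is at most $1$. So $\Phi(H)\le C\sqrt k\,H+2H^2/g+1$, and $D\asymp H_*\asymp g\sqrt k$.

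Up to absolute factors, the comparison is as follows.

| | Lower bound (1.2) | True distance $D$ | Newton length $\nu$ | Upper bound $d(I,V)$ |
|---|---|---|---|---|
| Example 4.1 | $g^2e^{-g/2}$ | $\log g$ | $g$ | $g$ |
| Example 4.2 | $gk/\sqrt m$ | $g\sqrt k$ | $g\sqrt m$ | $g\sqrt m$ |

In Example 4.1, the substitute (1.2) tends to zero while the true distance tends to infinity.

## 5. CONCLUSIONS

On positive definite matrices with the affine-invariant metric, the distance to a half-space is explicit up to an absolute factor. A point of the half-space at comparable distance is given by a doubled Newton step, by one singular pair of a corner, or by low-rank changes on nested spectral windows. The constants produced by the proof are large and have not been optimized. The method does not compute an exact nearest point, and we do not claim that its output can replace (1.1) in a convergence proof.
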